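# The Cost of Statistical Parity for Individually Fair Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A regressor that satisfies statistical parity incurs an $\ell_p$ error of at least the Wasserstein distance between the target distributions of the two groups. When the target is individually fair, meaning a 1-Lipschitz function of the features, that distance is at most the Wasserstein distance $w$ between the feature distributions. We determine how much of $w$ the hardest such target must pay. On any feature space of diameter one, some target costs at least $(w/2)^{2-1/p}$, and the exponent is optimal. On the $d$-dimensional cube we find the sharp order for every $p$ and $d$. It has a transition at $p=d$, where a logarithmic factor appears. For targets with $k$ coordinates, $2\le k\le p<d$, the sharp order is $w^{2-k/p}$ if $k<p$ and $w/\log(1/w)$ if $k=p$. As a consequence, if each individually fair scalar task can be solved fairly with $\ell_2$ error $\theta$, then one fair representation solves them all with error $2\theta^{2/3}$, and $2/3$ cannot be improved.

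## 1 Introduction

Automated decisions are often required to be fair in two senses. Statistical parity asks that predictions have the same distribution in each protected group. Individual fairness asks that people with close features receive close predictions. Even a target that obeys the second requirement can be expensive to predict under the first.

Zhao (2021) describes both requirements with the Wasserstein distance $W_p$. Under statistical parity, the two group-wise $\ell_p$ errors add up to at least the $W_p$ distance between the group distributions of the *target*. An individually fair map contracts Wasserstein distances, which motivates that paper's method of aligning the group distributions of the *features*.

We ask whether the contraction can be reversed. Does a gap between the feature distributions always make some individually fair target expensive? For $p=1$, Kantorovich–Rubinstein duality gives a target whose cost equals the gap. For $p>1$, our answer is informally as follows.

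> *If the feature distributions are at distance $w$, then some individually fair target forces every fair regressor to make an error of order $w^{2-1/p}$. When the feature dimension exceeds $p$, there are groups for which no such target costs more. In lower dimension the guaranteed cost is larger, and we determine its order exactly.*

The lower bounds hold for every algorithm and need no assumption on the distributions beyond bounded support. The matching examples apply even to deterministic regressors that never see the protected attribute. We also treat vector-valued targets, and we deduce the worst-case price of fixing a fair representation before the task is known.

## 2 Preliminaries

**Notation.** The features $X$ take values in a compact metric space $\mathcal X$, whose distance is written $|x-x'|$. Subsets of $\mathbb R^d$ carry the Euclidean distance unless stated otherwise. The protected attribute is $A\in\{0,1\}$, and $\mu_a$ is the law of $X$ given $A=a$. We write $f_\sharp\mu$ for a pushforward. Throughout, $1<p<\infty$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $p$ and the dimensions $d,k$.

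**Wasserstein Distance.** $W_p^p(\mu_0,\mu_1)$ is the minimum of $\mathbb E|X_0-X_1|^p$ over couplings of $X_0\sim\mu_0$ and $X_1\sim\mu_1$. We abbreviate $W_p(\mu_0,\mu_1)$ to $W_p$. For finitely supported laws and any cost $\kappa$, linear programming duality gives
$$\min\mathbb E\,\kappa(X_0,X_1)=\max\Big\{\int u\,d\mu_0-\int v\,d\mu_1:\ u(x)-v(y)\le \kappa(x,y)\Big\}.$$
The *potentials* $u$ and $v$ are defined on the supports of $\mu_0$ and $\mu_1$, respectively.

**Fair Regression.** A prediction $\widehat Y$ is *fair* if it is independent of $A$. Its error on group $a$ is $\varepsilon_{p,a}(\widehat Y)=\mathbb E[|\widehat Y-Y|^p\mid A=a]^{1/p}$. An *individually fair task* has a noiseless target $Y=f(X)$, where $f:\mathcal X\to\mathbb R^k$ is 1-Lipschitz. Theorem 3.1 of Zhao (2021) states that every fair prediction satisfies
$$\varepsilon_{p,0}(\widehat Y)+\varepsilon_{p,1}(\widehat Y)\ \ge\ W_p(f_\sharp\mu_0,f_\sharp\mu_1).\tag{1}$$
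The proof uses only the triangle inequality, so it also covers vector targets and randomized regressors with access to $A$. Such a regressor attains (1): it outputs $Y$ on group 0 and follows an optimal coupling on group 1. We therefore call the right side of (1) the *cost* of the task.

**Definition 2.1.** The cost of the hardest individually fair task is
$$\Theta_{p,k}=\sup\big\{W_p(f_\sharp\mu_0,f_\sharp\mu_1):\ f:\mathcal X\to\mathbb R^k\text{ is 1-Lipschitz}\big\},\qquad\Theta_p=\Theta_{p,1}.$$

Pushing a coupling forward shows that $\Theta_{p,k}\le W_p$.

## 3 Main Results

Our question can now be stated precisely.

> *Given that $W_p\ge w$, how small can $\Theta_p$ be?*

We start with an example and then give the general answer. Deferred proofs are in Appendix A.

**A Simple Example.** Encode an ordinal feature with levels $0,\dots,M$ by the vectors $z_i=M^{-1/2}(1,\dots,1,0,\dots,0)\in\mathbb R^M$, where $z_i$ has $i$ nonzero entries. Then $|z_i-z_j|^2=|i-j|/M$, and the diameter is one. Let group 0 be uniform on the levels $0,\dots,M-1$ and group 1 on $1,\dots,M$. Every coupling raises the level by one on average, so $W_2^2=1/M$.

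Now let $f$ be a scalar task. The two target laws differ only by a mass $1/M$ placed at $f(z_0)$ or at $f(z_M)$. These two values are at most 1 apart, and the values $f(z_i)$ between them leave no gap wider than $M^{-1/2}$. Shifting mass along those values in sorted order has squared cost at most $M^{-3/2}$. Hence $\Theta_2\le W_2^{3/2}$.

With the metric $(|i-j|/M)^{1/p}$, the same argument gives $\Theta_p\le W_p^{2-1/p}$.

### 3.1 The Cost on an Arbitrary Feature Space

Up to a constant, this example is the worst possible.

**Theorem 3.1.** *If $\mathcal X$ has diameter at most one, then*
$$\Theta_p\ \ge\ (W_p/2)^{2-1/p}.$$

**Remark.** Kantorovich–Rubinstein duality gives only $\Theta_p\ge W_1\ge W_p^p$. Strassen's theorem, applied with distance functions as tasks, gives $\Theta_p\gtrsim W_p^2$. The exponent $2-1/p$ is smaller than both $p$ and $2$. Our proof rests on an exact statement, Lemma A.1: for the rounded cost $\lfloor|x-y|/r\rfloor$, a single Lipschitz function preserves the whole transport cost.

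### 3.2 The Cost in a Fixed Dimension

The example uses many features. To describe a fixed dimension, put
$$\omega_{p,d,k}(w)=\inf\big\{\Theta_{p,k}:\ \mu_0,\mu_1\text{ are laws on }[0,1]^d\text{ with }W_p\ge w\big\}.$$
For $d=1$, the identity task gives $\Theta_p=W_p$. The next theorem covers all other dimensions.

**Theorem 3.2.** *Let $d\ge2$. For all sufficiently small $w$,*
$$\omega_{p,d,1}(w)\ \asymp\ \begin{cases}w^{2-1/p},&p<d,\\[2pt] w^{2-1/p}\,\big(\log\frac1w\big)^{1-1/p},&p=d,\\[2pt] w^{1+d(p-1)/p^2},&p>d.\end{cases}$$

**Remark.** For $p=2$, the order is $w^{3/2}\sqrt{\log(1/w)}$ with two features and $w^{3/2}$ with three or more.

The three cases come from one geometric quantity. Let $\mathcal N(r)$ be the greatest length of a sequence in $\mathcal X$ such that
$$|x_i-x_j|\ge r\,|i-j|^{1/p}\quad\text{for all }i,j.\tag{2}$$
On the cube, $\mathcal N(r)$ has order
$$\nu_d(r)=\begin{cases}r^{-p},&p<d,\\ (r\log\frac1r)^{-d},&p=d,\\ r^{-d},&p>d,\end{cases}$$
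and the theorem says that $\omega_{p,d,1}(w)\asymp w\,\nu_d(w)^{-(p-1)/p^2}$.

### 3.3 Extension to Vector-Valued Targets

When several scores must be jointly independent of $A$, a task can expose more of the gap between the groups.

**Theorem 3.3.** *Let $2\le k\le p<d$. For all sufficiently small $w$,*
$$\omega_{p,d,k}(w)\ \asymp\ \begin{cases}w^{2-k/p},&k<p,\\[2pt] w/\log\frac1w,&k=p.\end{cases}$$
*The lower bounds hold on every feature space of diameter at most one, with constants depending only on $p$ and $k$.*

**Remark.** The lower bounds in Theorems 3.1–3.3 apply to all fair regressors, by (1). They remain sharp for the deterministic, attribute-blind regressors studied by Zhao (2021). In our examples each group is uniform on $M$ atoms. Move the atoms slightly so that all $2M$ are distinct, which changes $W_p$ and $\Theta_{p,k}$ arbitrarily little. Then $X$ determines $A$, and every task has an optimal coupling that is a matching. So a function of $X$ alone attains (1).

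### 3.4 The Price of One Fair Representation

A *fair representation* is a randomized function $Z$ of $(X,A)$ that is independent of $A$. The encoder may use $A$, while the downstream regressors see only $Z$. Define
$$R_p=\inf_Z\ \sup_f\ \inf_h\ \big[\varepsilon_{p,0}(h(Z))+\varepsilon_{p,1}(h(Z))\big],$$
where $f$ ranges over individually fair scalar tasks. If $Z$ could depend on $f$, the value would be $\Theta_p$.

**Corollary 3.4.** *If $\mathcal X$ has diameter at most one, then $R_p\le2\,\Theta_p^{p/(2p-1)}$. On $[0,1]^d$ we have $W_p/d\le R_p\le W_p$, so Theorem 3.2 also holds with $R_p$ in place of $W_p$. In particular, for small $\theta$, the largest $R_2$ compatible with $\Theta_2\le\theta$ has order*
$$\theta^{2/3}\quad(d\ge3),\qquad\qquad\theta^{2/3}\big(\log\tfrac1\theta\big)^{-1/3}\quad(d=2).$$

*Proof.* Let $Z=X$ on group 0, and transport group 1 to $\mu_0$ by an optimal coupling. Taking $h=f$ shows that $R_p\le W_p$. Theorem 3.1 then gives the first claim.

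Conversely, given a fair $Z$, couple $X_0$ and $X_1$ through their common value of $Z$. By Minkowski's inequality, the two errors of any $h(Z)$ add up to at least $\|f(X_0)-f(X_1)\|_{L^p}$. Summing over the $d$ coordinate tasks gives $dR_p\ge W_p$. ∎

## 4 Related Work

**Fair Regression and Representations.** Dwork et al. (2012) introduced individual fairness and related the largest disparity of a Lipschitz classifier to the earthmover distance. This is the closest antecedent of our question, and corresponds to $p=1$. The cost of a fixed task under squared loss was characterized by Chzhen et al. (2020) and Le Gouic et al. (2020) with access to $A$, and by Divol and Gaucher (2024) without it. Xu and Strohmer (2024) ask whether the optimal fair *predictor* is individually fair, whereas we place that condition on the target. The encoder in Corollary 3.4 is a transport repair as in Feldman et al. (2015) and Gordaliza et al. (2019). McNamara et al. (2019) bound the loss from using a representation by its reconstruction error under a Lipschitz assumption.

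**Wasserstein Distances of Projections.** The quantity $\Theta_p$ is the observable Wasserstein distance of dos Santos et al. (2026), who show that it is a metric bounded by $W_p$. Diaz Martin et al. (2026) study Lipschitz projections for $W_1$. For linear projections, sharp Hölder exponents are known (Niles-Weed and Shkrob, 2026; Zighem, 2026). Theorems 3.1–3.3 give sharp reverse comparisons for Lipschitz maps, including the logarithmic factors.

**Geometric Tools.** Our curves are discrete relatives of the arcs of Whitney (1935) and of Besicovitch and Schoenberg (1961). Lemma A.3 is a quantitative counterpart, in every dimension, of the latter authors' obstruction at exponent two in the plane. The proof of Theorem 3.3 uses two standard devices: sup- and inf-convolution, and extension by averaging over intervals in the manner of Beurling and Ahlfors (1956).

## 5 Conclusion

For $p>1$, the Wasserstein distance between two groups can exceed the cost of every individually fair task by a polynomial factor. We found the sharp relation for scalar targets in all dimensions, and for vector targets when $k\le p<d$. The scalar relation also gives the worst-case price of sharing one fair representation among all tasks. We have not determined the sharp order for $2\le k<d\le p$, nor the analogue of Corollary 3.4 for attribute-blind encoders when the groups overlap.

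## A Missing Proofs

Replacing $\mu_a$ by $\mu_a'$ changes both $W_p$ and $\Theta_{p,k}$ by at most $W_p(\mu_a,\mu_a')$. So in all lower bounds we may assume finite supports. Every coupling of $f_\sharp\mu_0$ and $f_\sharp\mu_1$ is then the image of a coupling of $\mu_0$ and $\mu_1$. For a coupling, we write $D=|X_0-X_1|$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *For $r>0$, let $T_r=\min\mathbb E\lfloor D/r\rfloor$, the minimum being over couplings. There is a 1-Lipschitz $f:\mathcal X\to\mathbb R$ such that every coupling satisfies*
$$\mathbb E\big\lfloor|f(X_0)-f(X_1)|/r\big\rfloor\ge T_r .$$
*Consequently, $T_r\le(\Theta_p/r)^p$.*

*Proof.* Let $u,v$ be optimal potentials for the cost $\lfloor|x-y|/r\rfloor$. This cost is integer-valued, so $\lfloor u+\xi\rfloor,\lfloor v+\xi\rfloor$ are feasible for every $\xi$. Their dual value averages to $T_r$ over $\xi\in[0,1]$. Hence we may take $u,v$ integer-valued.

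Put $f(z)=\max_x[\,ru(x)-|x-z|\,]$. This function is 1-Lipschitz. It satisfies $f\ge ru$ on the support of $\mu_0$, and $f\le rv$ on the support of $\mu_1$ by feasibility. Thus $(f(x)-f(y))/r$ is at least the integer $u(x)-v(y)$, and so is its floor. Taking expectations proves the first claim. The second follows from $\lfloor t\rfloor\le t^p$ for $t\ge0$. ∎

To prove the theorem, assume $W_p>0$ and take a coupling attaining $T_r$. We have $D\le r+r\lfloor D/r\rfloor$ and $r\lfloor D/r\rfloor\le1$. Therefore
$$W_p\le r+(rT_r)^{1/p}\le r+r^{1/p-1}\Theta_p .$$
Choosing $r=W_p/2$ gives the result. ∎

### A.2 Proof of the Lower Bound in Theorem 3.2

We first bound $W_p$ in terms of the numbers $\mathcal N(r)$ defined by (2).

**Proposition A.2.** *For $0<r\le\operatorname{diam}\mathcal X$,*
$$W_p^p\le r^p+2\cdot4^{p-1}\,\Theta_p^p\sum_{j\ge0:\ 2^jr\le\operatorname{diam}\mathcal X}\mathcal N(2^{j+1}r)^{1-1/p}.$$

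*Proof.* Let $u,v$ be optimal potentials for $|x-y|^p$. Put
$$G(t)=\mu_0(u>t)-\mu_1(v>t),\qquad\delta(t)=\operatorname{dist}\big(\{u>t\},\{v\le t\}\big),$$
with $\delta(t)=\infty$ if either set is empty. Then $\int G=W_p^p$. Under *every* coupling,
$$G(t)\le\Pr\big(v(X_1)\le t<u(X_0)\big),\tag{3}$$
and the event in (3) implies $D\ge\delta(t)$. In particular, $G\le0$ where $\delta=\infty$. We will use different couplings for different levels $t$.

We claim that
$$\operatorname{Leb}\{\delta<s\}\le(2s)^p\,\mathcal N(s).\tag{4}$$
Take $t_1<\dots<t_n$ in $\{\delta<s\}$, spaced at least $(2s)^p$ apart. Choose $x_i,y_i$ with $u(x_i)>t_i\ge v(y_i)$ and $|x_i-y_i|<s$. For $i>j$,
$$(2s)^p(i-j)\le u(x_i)-v(y_j)\le(|x_i-x_j|+s)^p .$$
Hence $|x_i-x_j|\ge s(i-j)^{1/p}$, so $n\le\mathcal N(s)$. Each translate of $(2s)^p\mathbb Z$ therefore meets $\{\delta<s\}$ in at most $\mathcal N(s)$ points. Integrating over translates proves (4).

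Let $E_0=\{\delta<2r\}$, and let $E_j=\{2^jr\le\delta<2^{j+1}r\}$ for $j\ge1$. Fix $j$, put $s=2^jr$, and use a coupling attaining $T_s$. By (3), $\int_{E_j}G\le\mathbb E L$, where
$$L=\operatorname{Leb}\big(E_j\cap[v(X_1),u(X_0))\big)\le\min\{D^p,\operatorname{Leb}E_j\}\le D\,(\operatorname{Leb}E_j)^{1-1/p}.$$
On $\{D<s\}$, we have $L=0$ if $j\ge1$ and $L\le r^p$ if $j=0$. On $\{D\ge s\}$, we have $D\le2s\lfloor D/s\rfloor$. By Lemma A.1 and (4), this second event contributes at most
$$2s\,(\Theta_p/s)^p\,\big((4s)^p\mathcal N(2s)\big)^{1-1/p}=2\cdot4^{p-1}\Theta_p^p\,\mathcal N(2s)^{1-1/p}.$$
Summing over $j$ proves the proposition. ∎

On the cube, $\mathcal N(r)\le1+(\sqrt d/r)^p$ by considering the two ends of the sequence. Also $\mathcal N(r)\lesssim r^{-d}$ for $r\le1$, by volume. At $p=d$, the next lemma improves both bounds.

**Lemma A.3.** *Let $d\ge2$ and $n\ge2$. If $x_1,\dots,x_n\in\mathbb R^d$ satisfy $|x_i-x_j|\ge|i-j|^{1/d}$, then their diameter is at least $c\,n^{1/d}\log n$.*

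*Proof.* For such a sequence, let $\rho(z)=\min_i|z-x_i|$. Let $B(m)$ be the infimum of $2^{-dm}\operatorname{vol}\{\rho\le2^m\}$ over all such sequences of length $2^{dm}$. It is at least the volume of the unit ball. We will prove that
$$B(m)\ge c\sum_{j=0}^{m-3}B(j)^{1-1/d}\qquad(m\ge3).\tag{5}$$
Since $\sum_{j\le m-3}(j+1)^{d-1}\gtrsim(m+1)^d$, induction then gives $B(m)\ge c'(m+1)^d$ for a small enough $c'$. Hence the diameter plus $2^m$ is at least a constant times $m2^m$. This proves the lemma for large $n$, by passing to an initial segment of length $2^{dm}$. For bounded $n$ it holds because the diameter is at least 1.

Fix a sequence of length $n=2^{dm}$ and an integer $0\le j\le m-3$. Put $\delta=2^j$ and $L=(1+2^{d+1})\delta^d\le n/2$. For each of the at least $n/2$ intervals $I$ of $L$ consecutive indices, define
$$a(z)=\min_{i\in I}|z-x_i|,\qquad b(z)=\min\Big\{\delta,\ \min_{i\notin I}|z-x_i|\Big\},\qquad\chi_I=\min\{1,(2-a/b)_+\},$$
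with $\chi_I=0$ where $b=0$. The function $\chi_I$ vanishes where $b\le1/3$, and it is Lipschitz with compact support.

It equals 1 within distance $\delta$ of the middle $\delta^d$ points of $I$, because those points are at distance at least $2\delta$ from all points indexed outside $I$. The Sobolev inequality $\|\nabla\chi\|_1\ge c\|\chi\|_{d/(d-1)}$ therefore gives
$$\int|\nabla\chi_I|\ge c\,B(j)^{1-1/d}\,\delta^{d-1}.\tag{6}$$

The gradient vanishes almost everywhere outside $\{b<a<2b\}$. On this set, $b\le\rho<2b\le2\delta$ and $|\nabla\chi_I|\le3/b\le6/\rho$.

We count the intervals $I$ for which a given $z$ lies in this set. Any two indices in $J=\{i:|z-x_i|\le2\rho(z)\}$ differ by at most $(4\rho)^d$, and $I$ must meet $J$.

- If $\rho<\delta$, then $b<\delta$, so the complement of $I$ also meets $J$. There are at most $2(4\rho)^d$ such intervals.
- If $\rho\ge\delta$, at most $L+(4\rho)^d\lesssim\rho^d$ intervals meet $J$.

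Thus $\sum_I|\nabla\chi_I|\lesssim\rho^{d-1}\mathbf 1\{\rho<2\delta\}$ almost everywhere. Together with (6), this gives
$$n\,B(j)^{1-1/d}\lesssim\int_{\{\rho<2^{j+1}\}}(\rho/2^j)^{d-1}.$$
Sum over $j\le m-3$. Since $d\ge2$, the integrands form a geometric series bounded by $2^d\,\mathbf 1\{\rho\le2^m\}$. This proves (5). ∎

In all three cases we now have
$$\mathcal N(r)\lesssim\nu_d(r)\quad\text{on }[0,1]^d,\qquad r\le1/2,\tag{7}$$
and $\mathcal N(r)\lesssim1$ for larger $r$. The resulting bound for the sum in Proposition A.2 is dominated by its first term, so the sum is $\lesssim\nu_d(r)^{1-1/p}$. Taking $r=w/2$ gives $\Theta_p\gtrsim w\,\nu_d(w)^{-(p-1)/p^2}$. ∎

### A.3 A Stretched Hilbert Curve

We use the standard Hilbert ordering of $\{0,\dots,2^m-1\}^k$ for $k\ge2$ (see Alber and Niedermeier, 2000). It starts at $0$, ends at $(2^m-1)e_1$, and moves by unit lattice steps. For $0\le j\le m$, call $\{i2^{kj},\dots,(i+1)2^{kj}-1\}$ a *$j$-block* of indices. Each $j$-block enumerates a dyadic subcube with $2^j$ points per side.

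Put $g_j=\lceil2^{kj/p}\rceil$. On every axis, stretch the gap between $i-1$ and $i$ to length $g_j$, where $2^j$ is the largest power of two dividing $i$. Let $P_0,\dots,P_{N-1}\in\mathbb Z^k$, with $N=2^{km}$, be the images of the ordered points.

A $j$-block now spans a cube of side $s_j$, where $s_0=0$ and $s_{j+1}=2s_j+g_j$. Solving this recursion gives
$$s_m\asymp\begin{cases}N^{1/p},&p<k,\\ N^{1/k}\log N,&p=k,\\ N^{1/k},&p>k.\end{cases}\tag{8}$$
Moreover, $|P_n-P_{n-1}|=g_j$, where $2^{kj}$ is the largest power of $2^k$ dividing $n$. The polygon through the points $P_n$ therefore has length at most $\sum_jN2^{-kj}g_j\lesssim N$.

**Lemma A.4.** *Let $I,J$ be intervals of indices with $\ell=\min J-\max I\ge1$. Suppose that both have diameter at most $\lceil\ell/2^k\rceil$. Then the convex hulls of $\{P_i\}_{i\in I}$ and $\{P_i\}_{i\in J}$ are at distance at least $(\ell/2^k)^{1/p}$.*

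*Proof.* Choose $j$ with $2^{kj}\le\ell<2^{k(j+1)}$. Each interval meets at most two $j$-blocks, and no $j$-block meets both. Consecutive blocks enumerate cubes that share a face, so the blocks meeting $I$ form a box, as do those meeting $J$. These two boxes are disjoint, and hence separated along some axis. After stretching, the separation is at least $g_j\ge(\ell/2^k)^{1/p}$. ∎

### A.4 Proofs of the Upper Bounds in Theorems 3.2 and 3.3

For a sequence $z_0,\dots,z_M$, let $\operatorname{ch}(z)$ be the minimum of $\sum_l|z_{i_l}-z_{i_{l-1}}|^p$ over all chains of indices from $0$ to $M$. If $\mu_0$ is uniform on $z_0,\dots,z_{M-1}$ and $\mu_1$ is uniform on $z_1,\dots,z_M$, counted with multiplicity, then
$$W_p^p=\operatorname{ch}(z)/M.\tag{9}$$
For "$\le$", take a minimizing chain without repeated indices, shift mass along it, and fix the other atoms. For "$\ge$", some optimal coupling is a bijection $\{0,\dots,M-1\}\to\{1,\dots,M\}$, and the orbit of $0$ is a chain ending at $M$. Formula (9) applies equally to the sequence $f(z_i)$.

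**The groups.** Take the construction of Section A.3 in dimension $d$. Follow the polygon by unit lattice steps from $P_0=0$ to $P_{N-1}=s_me_1$. Continue by unit steps straight to $s_me_1-g_me_2$, and then straight to $-g_me_2$. This gives a self-avoiding path with $M\asymp N$ steps, whose endpoints are at distance $g_m$.

Give the label $n$ to the points of the segment $[P_n,P_{n+1})$. Give the label $N-1$ to $P_{N-1}$ and all later points. Points $z,z'$ with labels $n<n'$ satisfy
$$n'-n\le2^{d+1}|z-z'|^p.\tag{10}$$
On the polygon, this is trivial if $n'=n+1$. Otherwise it follows from Lemma A.4 with $\ell=n'-n-1$. A point of the first added segment is at least as far from each point of the polygon as $P_{N-1}$ is. A point of the second is at distance at least $g_m\ge N^{1/p}$ from the polygon. This proves (10). Summing (10) along a chain gives $\operatorname{ch}(z)\gtrsim N$.

Now scale by $r=1/(s_m+g_m)\asymp1/s_m$, translate into $[0,1]^d$, and define $\mu_0,\mu_1$ as in (9). By (8) and (9),
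$$W_p\gtrsim r,\qquad M\asymp N\asymp\nu_d(r).$$
Successive values of $m$ give values of $r$ in bounded ratio. So for every small $w$ we can arrange that $W_p\ge w$ and $r\asymp w$.

**Scalar tasks.** Let $f$ be real-valued and 1-Lipschitz. The values $f(z_i)$ lying between $f(z_0)$ and $f(z_M)$ leave no gap wider than $r$. Visiting them in sorted order gives
$$\operatorname{ch}(f(z))\le r^{p-1}|z_M-z_0|=r^pg_m .$$
By (9), $\Theta_p^p\lesssim r^pN^{1/p-1}$. This completes the proof of Theorem 3.2. ∎

**Vector tasks.** Let $2\le k\le p<d$, so that $M\asymp r^{-p}$. For a 1-Lipschitz $f$ with values in $\mathbb R^k$, let $\phi(i)$ be the least cost of a chain from $0$ to $i$ in the sequence $f(z)$. Then $|\phi(i)-\phi(i')|\le|f(z_i)-f(z_{i'})|^p$. In particular, consecutive values of $\phi$ differ by at most $r^p$.

For each integer $l$ with $0\le2lr^p\le\phi(M)$, we can thus choose $i_l$ with $\phi(i_l)\in[2lr^p,(2l+1)r^p]$. The points $f(z_{i_l})$ satisfy (2) and lie in a $k$-dimensional cube of side $\sqrt d$. By (7) in dimension $k$, we get $\phi(M)\lesssim r^p\nu_k(r)$. Hence $\Theta_{p,k}^p\lesssim r^{2p}\nu_k(r)$, which is the upper bound in Theorem 3.3. ∎

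### A.5 Proof of the Lower Bound in Theorem 3.3

We build a task that sends each individual near the stretched curve in $\mathbb R^k$, at a position determined by the transport potentials. The cube reduces to the case of diameter one by scaling.

Let $2\le k\le p$. Multiply the metric by $\Delta=2/w$, so that $W_p\ge2$ and the diameter is at most $\Delta$. In Section A.3, take the least $m$ with $s_m\ge8\Delta$, and put
$$T=s_m^p,\qquad\tau=T/N.$$
By (8), $\tau\asymp\Delta^{p-k}$ if $k<p$, and $\tau\asymp(\log\Delta)^p$ if $k=p$. It therefore suffices to construct a $C$-Lipschitz map $F:\mathcal X\to\mathbb R^k$ with
$$W_p^p(F_\sharp\mu_0,F_\sharp\mu_1)\gtrsim1/\tau.\tag{11}$$
Since $m/\tau\to0$ as $w\to0$, we may assume $\tau\ge12m$.

**Step 1: a parametrized curve.** Define $\gamma:[0,T]\to\mathbb R^k$ as follows. It starts at $P_0$. For $1\le n<N$, it moves linearly from $P_{n-1}$ to $P_n$ during $[n\tau,n\tau+1]$. At all other times it rests.

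Call an integer $n$ *good* if, for every $1\le j<m$, its distance from $2^{kj}\mathbb Z$ is at least $2^{kj}/\tau$. The good integers have period $N/2^k\le N/4$. Their density is at least
$$1-\sum_{1\le j<m}\big(2/\tau+2^{-kj}\big)\ge\tfrac12 .$$
We claim that for good $n\in[1,N-1]$,
$$|\gamma(t)-P_n|\le C\,|t-(n\tau+1)|^{1/p}\qquad(0\le t\le T).\tag{12}$$

First take an index $n'\ne n$. Put $L=|n'-n|$, and let $j$ be least with $2^{kj}\ge L$. The two indices lie in equal or consecutive $j$-blocks. Since $s_{i+1}\ge2s_i$ and $k\le p$,
$$s_j\le2^{j-m}s_m\le(2^{kj}\tau)^{1/p}\lesssim(L\tau)^{1/p}.$$
The step joining the two blocks, if there is one, has length $g_i$, where some multiple of $2^{ki}$ lies within $L$ of $n$. As $n$ is good, $2^{ki}\le L\tau$. Hence $|P_{n'}-P_n|\lesssim(L\tau)^{1/p}$.

This proves (12) when $|t-(n\tau+1)|\ge\tau-1$. For the remaining $t$, only the step from $P_{n-1}$ to $P_n$ is involved. It has length 1, because a good $n$ is not divisible by $2^k$, so (12) holds there too.

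**Step 2: shifting and rounding the potentials.** Let $u,v$ be optimal potentials for $|x-y|^p$. Each support point belongs to a pair with $u(x)-v(y)=|x-y|^p\ge0$. So all values of $u$ and $v$ lie in $[\min v,\max u]$, an interval of length at most $\Delta^p$. Put
$$G(t)=\mu_0(u\ge t+1)-\mu_1(v>t),\qquad\text{so that}\qquad\int G=W_p^p-1\ge1 .$$
Add a common random constant to $u$ and $v$, making $\min v$ uniform on $[3T/8,\ 3T/8+T/2^k]$. This interval is one period of the set $\{n\tau:n\text{ good}\}$. By averaging, we can fix the constant so that
$$\sum_{n\text{ good}}G(n\tau)\ge\frac1{2\tau}.\tag{13}$$
The potentials now take values in $[3T/8,\ 5T/8+\Delta^p]$, so only indices $1\le n<N$ contribute to (13).

Round $u$ down to the nearest number $n\tau+1$ with $n$ good, and round $v$ up to the nearest number $n\tau$ with $n$ good. Call the results $u'$ and $v'$. Each value moves by at most $T/4$, and we still have $u'(x)-v'(y)\le|x-y|^p$.

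**Step 3: the task.** For $z\in\mathcal X$, put
$$U(z)=\max_x\big[u'(x)-2^p|x-z|^p\big],\qquad V(z)=\min_y\big[v'(y)+2^p|y-z|^p\big],\qquad\lambda=V-U.$$
Let $x,y$ attain these extrema, at distances $a,b$ from $z$. Then
$$\lambda(z)\ge2^p(a^p+b^p)-(a+b)^p\ge2^{p-1}(a^p+b^p).\tag{14}$$
Also $[U(z),V(z)]\subseteq[0,T]$, because $(2^p+1)\Delta^p\le T/8$.

Let $\eta=2^{-k-5}$. The *window* of $z$ is the interval of length $2\eta\lambda(z)$ centered at $(U(z)+V(z))/2$. Define $F(z)$ as the average of $\gamma$ over this window. If the window is a single point, $F(z)$ is the value of $\gamma$ there.

We check that $F$ is $C$-Lipschitz. Let $h=|z-z'|$, and suppose that $\lambda:=\lambda(z)\ge\lambda(z')$. Using the optimizers at each point as competitors at the other, (14) gives
$$|U(z)-U(z')|+|V(z)-V(z')|\lesssim h\,(\lambda^{1/p}+h)^{p-1}.\tag{15}$$
By (14) again, $U(z)$ is within $2\lambda$ of a value $u'(x)=n\tau+1$ with $n$ good. Both windows therefore lie within $C(\lambda+h^p)$ of this value. By (12), $|\gamma-P_n|\lesssim\lambda^{1/p}+h$ on both windows.

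If $h\ge\lambda^{1/p}$, this already gives $|F(z)-F(z')|\lesssim h$. Otherwise, (15) shows that the uniform laws on the two windows differ by $\lesssim h\lambda^{-1/p}$ in total variation. Multiplying by the bound $C\lambda^{1/p}$ on $|\gamma-P_n|$ again gives $|F(z)-F(z')|\lesssim h$.

**Step 4: the cost of the task.** Among the good $n\in[1,N-1]$, let $\alpha(x)$ count those with $n\tau+1\le u(x)$, and let $\beta(y)$ count those with $n\tau<v(y)$. By (13),
$$\int\alpha\,d\mu_0-\int\beta\,d\mu_1\ge\frac1{2\tau}.$$
So (11) will follow once we show that
$$\alpha(x)-\beta(y)\le2^k|F(x)-F(y)|^p.\tag{16}$$

Assume $\alpha(x)>\beta(y)$, and write $v'(y)=n_1\tau$ and $u'(x)=n_2\tau+1$. Then
$$n_2-n_1+1\ge\alpha(x)-\beta(y),\qquad V(y)\le n_1\tau,\qquad U(x)\ge n_2\tau+1.$$
Let $I$ be the smallest index interval whose part of the polygon contains the image under $\gamma$ of the window of $y$. Define $J$ in the same way for $x$. Each window stays at least $\lambda/4$ from the ends of its interval $[U,V]$. Therefore
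$$\max I\le n_1-1-\Big\lfloor\frac{\lambda(y)}{4\tau}\Big\rfloor,\qquad\min J\ge n_2+\Big\lfloor\frac{\lambda(x)}{4\tau}\Big\rfloor .$$
It follows that $\ell=\min J-\max I$ is at least each of $\alpha(x)-\beta(y)$, $\lambda(x)/(4\tau)$ and $\lambda(y)/(4\tau)$.

Suppose that $J$ has diameter $q\ge2$. Then the window of $x$ meets $q$ of the moves of $\gamma$, so
$$2\eta\lambda(x)\ge(q-1)\tau-1\ge q\tau/4 .$$
This gives $\ell\ge q/(32\eta)=2^kq$. The same argument applies to $I$. Hence both intervals have diameter at most $\lceil\ell/2^k\rceil$.

The points $F(y)$ and $F(x)$ lie in the convex hulls indexed by $I$ and $J$. Lemma A.4 now gives $|F(x)-F(y)|^p\ge\ell/2^k$, which proves (16) and hence (11). Undoing the rescaling yields $\Theta_{p,k}\gtrsim w\,\tau^{-1/p}$, the lower bound in Theorem 3.3. ∎
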